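# A SHORT CONVERGENCE PROOF FOR THE FRACTIONAL MODEL TRUST REGION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the global and quadratic convergence of the fractional model trust region method of Zeng and Ni. Both results follow from one lower bound on the radius by the square root of the residual norm. We assume a twice continuously differentiable mapping with a bounded level set and, for the quadratic rate, convergence to a point where the Jacobian is nonsingular. We also need either bounded level vectors, which the original proof uses tacitly, or the parameter inequality $\eta_1<\epsilon_0$, which holds in the original experiments. An example shows that both results can fail when neither condition holds.

**Key words:** *nonlinear equations, fractional model, trust region, global convergence, quadratic convergence*

**Mathematics Subject Classification:** *65H10*

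## 1 Introduction

Let $F:R^n\to R^n$ have Jacobian matrix $J$. This paper concerns the iterative solution of

$$F(x)=0. \tag{1.1}$$

At an iterate $x_k$ we write $F_k=F(x_k)$, $J_k=J(x_k)$ and $r_k=\|F_k\|$, with the Euclidean norm.

The trust region Newton method minimizes $\|F_k+J_kd\|$ over a ball. Its analysis goes back to Powell [8] and is presented in [7, Chapters 4 and 11]. Global convergence comes from the Cauchy decrease and a lower bound on the radius. A separate local argument then shows that the ball eventually contains the Newton step.

Zeng and Ni [10] replaced the linear model by a fractional one, related to the conic models of [2, 3]. Their main results are global convergence [10, Theorem 3.5] and quadratic convergence [10, Theorem 3.9]. Their proof uses the optimality conditions of [6], a summability argument for the radii, a second order expansion of $\|F\|^2$ and a matrix perturbation lemma.

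Our aim is to derive both results from a single observation:

> If $\|J_k^TF_k\|/r_k$ stays away from zero, then the radius stays above a fixed multiple of $\sqrt{r_k}$.

Such radii force $r_k\to0$, which gives global convergence. Near a nonsingular root they are also much longer than the Newton step, whose length is $O(r_k)$, and this gives the quadratic rate. None of the four tools above is needed. Two hypotheses of [10, Theorem 3.9] also disappear: the bound $\|a_k\|\le\|d_k\|/\Delta_k^2$ on the level vectors, and the separate Lipschitz condition on $J$.

The statements in [10] omit two things that their proofs use. One is the nonsingularity of $J(x^*)$ at the limit point, used in [10, Lemma 3.8]. The other is the boundedness of the level vectors $a_k$: the constant in [10, Lemma 3.2] depends on $\|a_k\|$, and a factor $\|a_k\|$ is dropped in the proof of [10, Theorem 3.9]. **As printed, both theorems are false for some admissible parameters, even when $J(x^*)$ is nonsingular.** We prove them whenever $\{a_k\}$ is bounded, which is the setting of the original argument. The same proof covers every run with $\eta_1<\epsilon_0$, with no boundedness assumption. This includes the values $\eta_1=0.001$, $\epsilon_0=0.2$ used in [10].

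Several ingredients are borrowed. The substitution in Lemma 2.1 is Davidon's collinear scaling [2], applied to trust region subproblems in [3, 6]. The Cauchy estimate and the induction on the radius are classical [7, 8]. The use of the unsquared residual follows Nesterov [5], and the quotient $\|J^TF\|/\|F\|$ is the scaled gradient of Cartis, Gould and Toint [1]. Regularized Gauss–Newton methods are analyzed under a lower bound on this quotient in [9]. In [4, 11] the radius is tied to the residual by the design of the algorithm, whereas here the relation is deduced from the ordinary ratio test.

Section 2 recalls the method and proves two properties of its model. Section 3 contains the convergence proof. Section 4 gives the counterexample, which the proof does not use.

## 2 The Fractional Model Method and its Properties

The model of [10] at $x_k$ is

$$M_k(d)=F_k+\frac{J_kd}{1-a_k^Td}. \tag{2.1}$$

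For a fixed $\epsilon_0\in(0,1)$, the level vector $a_k$ is required to satisfy

$$\|a_k\|\Delta_k\le1-\epsilon_0, \tag{2.2}$$

where $\Delta_k$ is the radius with which iteration $k$ begins.

**Algorithm 2.1** ([10]).

**Step 0.** Take $0<\eta_1<\eta_2<1$, $0<\gamma_1<1<\gamma_2$, a point $x_0$, a radius $\Delta_0>0$ and a vector $a_0$ satisfying (2.2). Put $k=0$.

**Step 1.** Stop if $J_k^TF_k=0$. Otherwise put $\Delta=\Delta_k$.

**Step 2.** Find a minimizer $d$ of $\|M_k(d)\|$ subject to $\|d\|\le\Delta$, and put $m=\|M_k(d)\|$.

**Step 3.** Form

$$\theta=\frac{r_k^2-\|F(x_k+d)\|^2}{r_k^2-m^2}.$$

If $\theta<\eta_1$, replace $\Delta$ by $\gamma_1\Delta$ and return to Step 2.

**Step 4.** Put $d_k=d$ and $x_{k+1}=x_k+d_k$. Put $\Delta_{k+1}=\gamma_2\Delta$ if $\theta\ge\eta_2$, and $\Delta_{k+1}=\Delta$ otherwise.

**Step 5.** With $\xi_k=d_k^T(F_{k+1}-F_k)$ and $\zeta_k=d_k^TJ_{k+1}d_k$, put

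$$a_{k+1}=\Big(\frac{\zeta_k}{\xi_k}-1\Big)\frac{d_k}{\|d_k\|^2}. \tag{2.3}$$

If this vector violates (2.2), shorten it to length $(1-\epsilon_0)/\Delta_{k+1}$. Increase $k$ by one and return to Step 1.

**Remark.** The stopping tolerance of [10] only truncates the sequence, so we omit it. The rescaling in [10] is printed with the radius before enlargement. We use $\Delta_{k+1}$ so that (2.2) holds, as the analysis in [10] requires. Our proof does not use (2.3), so any vector satisfying (2.2) may be taken when $\xi_k=0$.

We call one pass through Steps 2 and 3 a *trial*, and we call it *accepted* if $\theta\ge\eta_1$. The letters $\Delta,d,m,\theta$ always refer to the trial under discussion. Note that $m\le\|M_k(0)\|=r_k$ and $|a_k^Td|\le1-\epsilon_0$.

**Lemma 2.1.** *Every trial satisfies*

$$m\le\|F_k+J_ks\|\quad\text{whenever }\|s\|\le\Delta/2, \tag{2.4}$$

$$\|F_k+J_kd\|\le m+|a_k^Td|\,(r_k-m). \tag{2.5}$$

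*Proof.* If $\|s\|\le\Delta/2$, then $|a_k^Ts|<1/2$. Hence $d'=s/(1+a_k^Ts)$ is feasible, and $M_k(d')=F_k+J_ks$. This gives (2.4).

Let $w=M_k(d)$ and $\alpha=a_k^Td$, so that $F_k+J_kd=w+\alpha(F_k-w)$. The values $M_k(td)$, $0\le t\le1$, fill the segment from $F_k$ to $w$. Thus $w$ is the point of this segment nearest the origin, and $w^T(F_k-w)\ge0$. Therefore

$$\|w+\alpha(F_k-w)\|\le\big\|w+|\alpha|(F_k-w)\big\|\le(1-|\alpha|)m+|\alpha|r_k,$$

which is (2.5). □

## 3 Convergence Analysis

Throughout this section we work under the following hypotheses. The first two are those of [10].

**Assumption 3.1.**

(1) $F$ is of class $C^2$.

(2) The set $\Omega=\{x:\|F(x)\|\le r_0\}$ is bounded.

(3) Either $\eta_1<\epsilon_0$, or $\{a_k\}$ is bounded.

Accepted trials decrease the residual, so all iterates lie in the compact set $\Omega$. By (1) and (2) there is $L>0$ such that

$$\|J(x)\|\le L,\qquad\|F(x+d)-F(x)-J(x)d\|\le L\|d\|^2\qquad(x\in\Omega,\ \|d\|\le1). \tag{3.1}$$

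By (3) there are $\rho\in(0,1]$ and $\nu>0$ such that

$$|a_k^Td|\le1-\eta_1-\nu\quad\text{in every trial with }\Delta\le\rho. \tag{3.2}$$

In the first case take $\rho=1$ and $\nu=\epsilon_0-\eta_1$. In the second take $\nu=(1-\eta_1)/2$ and $\rho$ so small that $\rho\sup_k\|a_k\|\le\nu$.

**Lemma 3.1.** *For each $\sigma>0$ there are $b,c>0$, independent of $k$, with the following property. If $\|J_k^TF_k\|\ge\sigma r_k>0$, then every trial of iteration $k$ satisfies*

$$r_k-m\ge c\min\{\Delta,r_k\}, \tag{3.3}$$

*and the trial is accepted if $\Delta\le b\sqrt{r_k}$.*

*Proof.* Apply (2.4) to the vector $s$ of length $t=\min\{\Delta/2,\sigma r_k/L^2\}$ in the direction $-J_k^TF_k$. This gives

$$m^2\le r_k^2-2t\sigma r_k+L^2t^2\le r_k^2-t\sigma r_k.$$

Since $r_k+m\le2r_k$, we get $r_k-m\ge\sigma t/2$. This proves (3.3) with $c=\min\{\sigma/4,\sigma^2/(2L^2)\}$.

Choose $b>0$ so small that

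$$b\sqrt{r_0}\le\min\{\rho,\Delta_0\},\qquad L\max\{b^2,\,b\sqrt{r_0}\}\le\nu c. \tag{3.4}$$

If $\Delta\le b\sqrt{r_k}$, then $\Delta\le\rho$, $\Delta^2\le b^2r_k$ and $\Delta^2\le b\sqrt{r_0}\,\Delta$. So (3.3) and (3.4) give $L\Delta^2\le\nu(r_k-m)$. By (3.1), (2.5) and (3.2),

$$\|F(x_k+d)\|\le m+(1-\eta_1-\nu)(r_k-m)+L\Delta^2\le(1-\eta_1)r_k+\eta_1m.$$

By convexity of the square, $\|F(x_k+d)\|^2\le(1-\eta_1)r_k^2+\eta_1m^2$, that is, $\theta\ge\eta_1$. □

In particular, an iteration with $J_k^TF_k\ne0$ ends after finitely many trials, as we see by taking $\sigma=\|J_k^TF_k\|/r_k$.

**Lemma 3.2.** *Suppose that the algorithm does not stop and that, for some $\sigma>0$, we have $\|J_k^TF_k\|\ge\sigma r_k$ for all $k$. Then, with $b$ as in (3.4), every trial of iteration $k$ has*

$$\Delta\ge\gamma_1b\sqrt{r_k}, \tag{3.5}$$

*and $r_k\to0$.*

*Proof.* The very first trial satisfies (3.5) by (3.4). A rejection preserves (3.5), because only radii larger than $b\sqrt{r_k}$ are rejected. An acceptance also preserves it, because the radius does not decrease and the residual does not increase.

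For the accepted trial of iteration $k$, (3.3) and (3.5) give

$$r_k^2-r_{k+1}^2\ge\eta_1r_k(r_k-m)\ge\eta_1c\,r_k\min\{\gamma_1b\sqrt{r_k},\,r_k\}.$$

The left side tends to zero because $\{r_k\}$ is monotone. Hence $r_k\to0$. □

**Theorem 3.3.** *Under Assumption 3.1, Algorithm 2.1 either reaches an iterate with $J_k^TF_k=0$, or generates an infinite sequence with*

$$\liminf_{k\to\infty}\|J_k^TF_k\|=0.$$

*Proof.* Otherwise $\inf_k\|J_k^TF_k\|>0$. Since $r_k\le r_0$, Lemma 3.2 applies. It gives $\|J_k^TF_k\|\le Lr_k\to0$, a contradiction. □

**Theorem 3.4.** *Under Assumption 3.1, suppose that Algorithm 2.1 generates an infinite sequence converging to $x^*$, and that $J(x^*)$ is nonsingular. Then $F(x^*)=0$ and*

$$\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^2).$$

*Proof.* There is $\beta>0$ such that, for large $k$, $\|J_k^{-1}\|\le\beta$ and hence $\|J_k^TF_k\|\ge r_k/\beta$. The finitely many earlier vectors $J_k^TF_k$ are nonzero, so Lemma 3.2 applies. It gives $F(x^*)=0$ and $r_k/\Delta_k\to0$.

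Consider the first trial of iteration $k$, for large $k$. The Newton step $s=-J_k^{-1}F_k$ has $\|s\|\le\beta r_k\le\Delta_k/2$, so $m=0$ by (2.4). Thus $J_kd=-(1-a_k^Td)F_k$ and $\|d\|\le2\beta r_k\le1$. By (3.1),

$$\|F(x_k+d)\|\le|a_k^Td|\,r_k+L\|d\|^2\le\big(2\beta\|a_k\|+4\beta^2L\big)r_k^2. \tag{3.6}$$

The right side is $o(r_k)$, since $\|a_k\|r_k\le r_k/\Delta_k\to0$. So $\theta=1-\|F(x_k+d)\|^2/r_k^2\to1$, and the first trial is accepted for all large $k$.

The radii therefore stop decreasing, and $\{a_k\}$ is bounded by (2.2). Now (3.6) gives $r_{k+1}=O(r_k^2)$. Finally, $F_k=J(x^*)(x_k-x^*)+o(\|x_k-x^*\|)$, so for large $k$ the residual $r_k$ lies between two positive multiples of $\|x_k-x^*\|$. □

## 4 A Counterexample

We show that Assumption 3.1(3) cannot be omitted from either theorem. Let $\delta\in\{0,1\}$ and $\omega=2\pi/\ln(4/3)$. For $|y|<1$ define

$$\phi(y)=y^3\big(1+\sin(\omega\ln|y|)\big),\qquad\psi(y)=\frac{(1+\omega)y^3}{2\delta+y},$$

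with $\phi(0)=\psi(0)=0$. Let $\chi$ be a smooth function on $R^2$ that equals $1$ near the origin and vanishes outside the ball of radius $1/2$. Put

$$F(y,z)=\begin{pmatrix}z\\ \delta+y\end{pmatrix}+\chi(y,z)\begin{pmatrix}\phi(y)\\ z\psi(y)\end{pmatrix}.$$

Then $F$ is of class $C^2$ and agrees with an invertible affine map outside a ball. So its level sets are bounded and $J$ is Lipschitz continuous. Also $F(-\delta,0)=0$, and $J(0)$ is nonsingular.

Take $\epsilon_0=1/3$, $\gamma_1=\eta_2=3/4$, any $\gamma_2>1$, and $\eta_1$ as in Table 4.1. Let $e=(1,0)^T$.

**Proposition 4.1.** *Let $t_k=(3/4)^{N+k}$, where $N$ is a sufficiently large integer. If*

$$x_k=t_ke,\qquad\Delta_k=t_k/3,\qquad a_k=-(2/t_k)e \tag{4.1}$$

*holds for $k=0$, then it holds for all $k$.*

*Proof.* Assume (4.1) and write $t=t_k$. Since $\omega\ln t$ is a multiple of $2\pi$,

$$F_k=\begin{pmatrix}t^3\\ \delta+t\end{pmatrix},\qquad J_k=\begin{pmatrix}(3+\omega)t^2&1\\1&\psi(t)\end{pmatrix}.$$

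For $d=(u,v)^T$ with $\|d\|\le t/3$, put $s=(p,q)^T=d/(1+2u/t)$. Then $\|s\|\le t$ and $M_k(d)=F_k+J_ks$. Uniformly in $d$, as $t\to0$,

$$F(x_k+d)=(v,\ \delta+t+u)^T+O(t^3),\qquad M_k(d)=(q,\ \delta+t+p)^T+O(t^3).$$

Let $h(\tau)=(\delta+t)^2-(\delta+t-\tau t)^2$. The error terms change the squared norms by $O(t^3(\delta+t))$, which is $o(h(\tau))$ for each fixed $\tau\in(0,1]$.

*The first trial* has $\Delta=t/3$. Its numerator in Step 3 is at most $(1+o(1))h(1/3)$. Its denominator is at least $(1+o(1))h(1)$, because the feasible step $-(t/3)e$ corresponds to $s=-te$. Thus $\theta\le h(1/3)/h(1)+o(1)$. By Table 4.1, the trial is rejected.

*The second trial* has $\Delta=t/4$. The step $\hat d=-(t/4)e$ corresponds to $\hat s=-(t/2)e$, and

$$M_k(\hat d)=\big(-(1+\omega)t^3/2,\ \delta+t/2\big)^T.$$

By the choice of $\psi$, we have $J_k^TM_k(\hat d)=\mu e$ with $\mu=\delta+t/2+O(t^5)>0$. Every feasible step has $p\ge-t/2$, since $p$ increases with $u$. Hence

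$$\|M_k(d)\|^2-\|M_k(\hat d)\|^2=2\mu(p+t/2)+\|J_k(s-\hat s)\|^2>0\qquad(d\ne\hat d).$$

So Step 2 returns $\hat d$, with $\theta=h(1/4)/h(1/2)+o(1)$. By Table 4.1, this trial is accepted and the radius is not enlarged. Thus $x_{k+1}=t_{k+1}e$ and $\Delta_{k+1}=t/4=t_{k+1}/3$.

Finally, $\xi_k=37t^4/256$ and $\zeta_k=9(3+\omega)t^4/256$, so $\zeta_k/\xi_k>2$. The vector (2.3) therefore points along $-e$ and has length greater than $4/t$. Step 5 shortens it to $-(2/t_{k+1})e$. □

| $\delta$ | $\lim_{t\to0} h(1/3)/h(1)$ | $\eta_1$ | $\lim_{t\to0} h(1/4)/h(1/2)$ | $\eta_2$ |
|---|---|---|---|---|
| 1 | 1/3 | 2/5 | 1/2 | 3/4 |
| 0 | 5/9 | 4/7 | 7/12 | 3/4 |

Table 4.1: Limiting ratios and thresholds. The last four entries of each row increase strictly.

For $\delta=1$ we obtain $\|J_k^TF_k\|\to1$, contrary to [10, Theorem 3.5]. For $\delta=0$ the iterates converge only linearly to the nonsingular root $0$, contrary to [10, Theorem 3.9]. The additional hypothesis $\|a_k\|\le\|d_k\|/\Delta_k^2$ of that theorem holds here, whether $\Delta_k$ is read as the initial radius $t_k/3$ or as the accepted radius $t_k/4$. In both cases $\eta_1>\epsilon_0$ and $\|a_k\|\to\infty$, so only part (3) of Assumption 3.1 is violated.
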